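# Exact solution of weakly sharp generalized variational inequalities by explicit methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Weak sharpness makes proximal methods for set-valued variational inequalities converge finitely. We ask whether this can be achieved by an explicit method, which only evaluates single elements of the mapping and projects onto the feasible set. We treat maximally monotone mappings that are bounded on a bounded feasible set lying in the interior of their domain. Weak sharpness alone is not enough. It becomes enough, in any Hilbert space, if at one relative interior point of the solution set a single element of the mapping witnesses sharpness in all directions. For a unique solution with such a witness and condition number $\kappa$, the worst-case number of oracle calls needed to find the exact solution in fixed dimension $n\ge3$ is of order $\kappa^{(n-2)/2}$, up to a factor $\ln^3\kappa$. The lower bound also holds for randomized methods and for convex minimization.

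**Keywords** Generalized variational inequalities · Weak sharp solutions · Finite convergence · Projection methods · Oracle complexity

**Mathematics Subject Classification** 49J40 · 47J20 · 90C25 · 90C33 · 90C60

## 1 Introduction

Ferris [8] and Burke and Ferris [6] showed that weak sharp minima can be found in finitely many iterations. Marcotte and Zhu [14] developed the corresponding theory for point-to-point variational inequalities. Xiong and Li [18] and Al-Homidan, Ansari and Burachik [1] carried it over to a set-valued mapping $F$ on a closed convex set $C$. By [1, Theorem 3], if $F$ is monotone and the solution set is closed, convex and weak sharp, then a feasible sequence $\{x_k\}$ eventually consists of solutions exactly when

$$P_{T_C(x_k)}(-u_k)\to0\quad\text{for some } u_k\in F(x_k). \tag{1}$$

This criterion applies to an arbitrary algorithm, but it does not say which algorithms meet it. The proximal point method does, at the price of solving a set-valued variational inequality at each step. We ask whether an *explicit* method can meet it, and at what cost.

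The finite convergence results for explicit methods that we know of use additional structure. Some need a continuous point-to-point mapping, as for gradient projection [2] and dual averaging [15]. Others need a solution set with nonempty interior, as for the perceptron and its extensions to convex inequalities [4,9,17]. A third group relies on rationality of the solutions [11,13]. For general sharp nonsmooth problems, subgradient methods converge linearly [10], but they need not reach a solution.

The answer depends on a distinction that arises in [1, Proposition 4]. Weak sharpness provides, for each relevant direction at a solution $\bar x$, an element of $F(\bar x)$ that is uniformly positive on that direction. Condition (25) of [1] asks for one element that serves for all these directions. We call such an element a *witness*. The two properties are stated there to be equivalent, but for set-valued mappings the second is stronger.

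Section 2 fixes the oracle model and the standing assumptions: $C$ is bounded and lies in the interior of the domain of $F$, and $F$ is maximally monotone and bounded on $C$. In Sect. 3 we show that no explicit method converges finitely on all weakly sharp problems. In Sect. 4 we construct one that does so, in any Hilbert space, whenever the solution set is weak sharp and has a relative interior point with a witness. It needs no continuity and no parameters of the problem.

Section 5 contains the main result. Suppose that the solution is unique and has a witness, and let $\kappa$ be the ratio of the bound on $F$ to the sharpness parameter. For $n\ge3$ and $\kappa\ge128$, the worst-case number $N(n,\kappa)$ of evaluations and projections needed to find the exact solution in $\mathbb R^n$ satisfies

$$\tfrac12\,(\kappa/128)^{(n-2)/2}\le N(n,\kappa)\le A^n\kappa^{(n-2)/2}\ln^3(2\kappa),$$

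where $A$ is an absolute constant. Thus exact solution has a bounded cost without any polyhedrality or rationality assumption. Unlike approximate solution, it is exponentially expensive in the dimension.

## 2 Formulation and preliminaries

Let $H$ be a real Hilbert space with closed unit ball $B$, and write $B[x,\rho]=x+\rho B$. As usual, $P_C$, $T_C$ and $N_C$ denote the projection, tangent cone and normal cone of a closed convex set $C$, and $K^\circ$ is the polar of $K$. The *generalized variational inequality problem* is to find $\bar x\in C$ and $\bar u\in F(\bar x)$ with

$$\langle\bar u,y-\bar x\rangle\ge0\quad\text{for all }y\in C.$$

The set of such points $\bar x$ is denoted by $\bar S$. Throughout we make the following assumption, in which the two bounds have been scaled to one.

**(A)** $C\subset B$ is nonempty, closed and convex. The mapping $F:H\rightrightarrows H$ is maximally monotone, $C\subset\operatorname{int}D(F)$, and $F(x)\subset B$ for all $x\in C$.

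By Rockafellar's sum theorem, $T:=F+N_C$ is maximally monotone. It is surjective because its domain is bounded. Hence $\bar S=T^{-1}(0)$ is nonempty, closed and convex. By Minty's theorem, $\mathrm{Id}+\lambda T$ is surjective for every $\lambda>0$. See [3] for these facts.

**Definition 1** An *explicit algorithm* obtains information about the problem only through two kinds of *calls*.

(a) An *evaluation* at $x\in D(F)$ returns an element of $F(x)$. The algorithm has no control over which one.

(b) A *projection* of $y\in H$ returns $P_C(y)$.

All other computations are exact and are not counted. The algorithm keeps a current *candidate*. It *converges finitely* if, from some moment on, the candidate belongs to $\bar S$. It *stops* if it outputs a point after finitely many calls.

We will use the elementary inequality

$$\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le\frac{2\|a-b\|}{\|a\|},\qquad a,b\ne0. \tag{2}$$

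We also need the *centroid method* of Levin and Newman (see [16]). It starts from a ball in an $m$-dimensional affine space. At each step it *cuts* the current convex body, keeping its intersection with a closed half-space whose boundary passes through the centroid.

**Lemma 1** *Let the initial ball have radius $\rho$, and let $0<\rho'<\rho$. After $\lceil3m\ln(\rho/\rho')\rceil$ cuts, the remaining body contains no $m$-dimensional ball of radius $\rho'$.*

*Proof* By Grünbaum's theorem [12], each cut retains at most the fraction $1-\exp(-1)<\exp(-1/3)$ of the volume. □

## 3 Weak sharp solutions and witnesses

For $s\in\bar S$, put $V(s):=T_C(s)\cap N_{\bar S}(s)$.

**Definition 2** Let $\alpha>0$.

(a) ([1, Definition 5]) The set $\bar S$ is *weak sharp with parameter $\alpha$* if $\alpha B\subset F(s)+V(s)^\circ$ for all $s\in\bar S$.

(b) An element $\bar u\in F(s)$ is an *$\alpha$-witness* at $s\in\bar S$ if $\langle\bar u,v\rangle\ge\alpha\|v\|$ for all $v\in V(s)$.

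A witness satisfies $\alpha B-\bar u\subset V(s)^\circ$. So $\bar S$ is weak sharp if every solution has an $\alpha$-witness. In the other direction, applying (a) to $\alpha v/\|v\|$ gives only the following:

$$\text{for each } v\in V(s)\text{ there is }u\in F(s)\text{ with }\langle u,v\rangle\ge\alpha\|v\|. \tag{3}$$

The next result shows that this is too little for explicit algorithms.

**Proposition 1** *Let $H=\mathbb R$, $C=[-1,1]$ and $F_a=\partial|\cdot-a|$, where $|a|<1$. Then $\bar S=\{a\}$ is weak sharp with parameter $1$ and has no witness. For every deterministic explicit algorithm and all but countably many $a$, no candidate is ever a solution.*

*Proof* The first claim follows from $F_a(a)=[-1,1]$ and $V(a)=\mathbb R$. Projections do not depend on $a$, and evaluations away from $a$ return $\pm1$. The points that the algorithm can evaluate or propose after a finite string of answers $\pm1$ form a countable set independent of $a$. If $a$ is outside this set, then by induction it is never evaluated or proposed. □

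By Fubini's theorem, a randomized algorithm likewise fails almost surely for almost every $a$.

*Remark 1* This example shows that the "only if" part of [1, Proposition 4] has to be read as (3). The finite convergence theorem [1, Theorem 2] is unaffected, since its proof uses one direction at a time.

**Definition 3** Let $\kappa\ge1$, $\alpha:=1/\kappa$ and $0<r\le1$. Let $L$ be the closed linear span of $\bar S-\bar S$. The class $\mathcal W(\kappa,r)$ consists of the problems satisfying (A) for which $\bar S$ is weak sharp with parameter $\alpha$, and some $s_0\in\bar S$ with $s_0+(rB\cap L)\subset\bar S$ has an $\alpha$-witness. The class $\mathcal U(\kappa)$ consists of the members of $\mathcal W(\kappa,1)$ with a unique solution.

In finite dimensions $\bar S$ has a relative interior point. Hence every finite dimensional problem satisfying (A) and condition (25) of [1] lies in some $\mathcal W(\kappa,r)$.

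A problem satisfying (A) lies in $\mathcal U(\kappa)$ if and only if there are $\bar x\in C$ and $\bar u\in F(\bar x)$ with

$$\langle\bar u,x-\bar x\rangle\ge\alpha\|x-\bar x\|\quad\text{for all }x\in C. \tag{4}$$

Indeed, (4) and monotonicity give $\bar S=\{\bar x\}$, and for a unique solution $V(\bar x)=T_C(\bar x)$.

*Example 1* A witness does not make the usual projection method converge finitely. Let $C=[0,1/2]^2$ and $F=\partial f$, where $f(x)=\frac13\max\{2x_1-x_2,\,2x_2-x_1\}$. Then (4) holds with $\bar x=0$, $\bar u=(1/6,1/6)$ and $\kappa=6$. Suppose that evaluations return only $(2,-1)/3$ or $(-1,2)/3$. Then $P_C(x-\lambda u)$ has a positive coordinate for all $x\in C$ and $\lambda>0$, so no step lands on the solution.

The next lemma is the set-valued form of two known facts; compare [2, Theorem 3.2] and [8].

**Lemma 2** *Let $\bar S$ be weak sharp with parameter $\alpha$, and let $x\in C$.*

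(a) *If $u\in T(x)$, then $\langle u,x-s\rangle\ge0$ for all $s\in\bar S$, and $\langle u,x-P_{\bar S}(x)\rangle\ge\alpha\,d(x,\bar S)$.*

(b) *If $\Delta>0$ and $d(x,\bar S)\le\Delta$, then $(\alpha/\Delta)(x-P_{\bar S}(x))\in T(P_{\bar S}(x))$.*

*Proof* Put $x':=P_{\bar S}(x)$. Part (a) follows from the monotonicity of $T$, using $0\in T(s)$ for the first inequality and (3) with $v=x-x'\in V(x')$ for the second.

For (b), choose $y$ with $(\alpha/\Delta)(x-y)\in T(y)$. Let $y':=P_{\bar S}(y)$ and $d:=\|y-y'\|$. By (a),

$$\Delta d\le\langle x-y,y-y'\rangle=\langle x-x',y-y'\rangle+\langle x'-y',y-y'\rangle-d^2\le\Delta d-d^2.$$

So $y\in\bar S$. Part (a) also gives $\langle x-y,y-s\rangle\ge0$ for all $s\in\bar S$, and hence $y=x'$. □

A witness provides a whole ball of points that project into $\bar S$.

**Lemma 3** *For a problem in $\mathcal W(\kappa,r)$, put $\Gamma:=\kappa+1/r$. There is $y^*\in H$ with $\|y^*\|\le r\Gamma$ and the following properties.*

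(a) *If $\|\xi\|\le r$, then $P_C(y^*+\xi)=s_0+P_L(\xi)\in\bar S$.*

(b) *If $x=P_C(y)\notin\bar S$ and $g^*=(x-P_{\bar S}(x))/d(x,\bar S)$, then $\langle g^*,y-y^*\rangle\ge r$.*

*Proof* Let $\bar u$ be the witness at $s_0$, let $Q:=P_{L^\perp}$, and set $y^*:=s_0-\kappa rQ\bar u$. Then $\|y^*\|\le1+\kappa r=r\Gamma$. The convex cone $T_C(s_0)$ contains $L$. Therefore $Q(x-s_0)\in V(s_0)$ for every $x\in C$, and

$$\langle\bar u,Q(x-s_0)\rangle\ge\alpha\|Q(x-s_0)\|.$$

For $\|\xi\|\le r$, write $y^*+\xi=s+\nu$, where $s:=s_0+P_L(\xi)\in\bar S$ and $\nu:=Q\xi-\kappa rQ\bar u\in L^\perp$. The last inequality yields

$$\langle\nu,x-s'\rangle=\langle\nu,Q(x-s_0)\rangle\le0\quad\text{for all }x\in C,\ s'\in\bar S. \tag{5}$$

Taking $s'=s$ proves (a). For (b), take $s'=P_{\bar S}(x)$. Then

$$\langle x-s',y-y^*-\xi\rangle=\langle x-s',y-x\rangle+\langle x-s',x-s\rangle-\langle x-s',\nu\rangle\ge0,$$

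by the properties of the two projections and (5). Now choose $\xi=rg^*$. □

## 4 Finite convergence analysis

Lemma 3(b) suggests applying the perceptron argument of Novikoff [17] to the point $y$ before it is projected. For this we need an approximation of $g^*$, however close $x$ may be to $\bar S$.

**Test$(x,\kappa,\eta)$.** The data are $x\in C$, $\kappa\ge1$ and $0<\eta\le1$. Put $I:=\lceil(16\kappa/\eta)^2\rceil$. For $\Delta=2,1,\frac12,\dots$ in turn, perform the following *round*. Set $p_1:=x$ and compute

$$p_{i+1}:=P_C\Big(p_i-\frac1i\big(\kappa\Delta u_i+p_i-x\big)\Big),\qquad u_i\in F(p_i),\quad1\le i<I.$$

If $\|x-p_I\|\ge\Delta/4$, end the test and return $g:=(x-p_I)/\|x-p_I\|$.

**Lemma 4** *Assume* (A).

(a) *If $x\in\bar S$, the test never returns.*

(b) *If $\bar S$ is weak sharp with parameter $1/\kappa$ and $x\notin\bar S$, the test returns within $\log_2(4/d(x,\bar S))$ rounds, and $\|g-g^*\|\le\eta$, where $g^*=(x-P_{\bar S}(x))/d(x,\bar S)$.*

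*Proof* Let $s:=P_{\bar S}(x)$, and consider a round with $d(x,\bar S)\le\Delta$. The first round has this property. We have $(x-s)/(\kappa\Delta)\in T(s)$, trivially in case (a) and by Lemma 2(b) in case (b). By monotonicity, $G_i:=\kappa\Delta u_i+p_i-x$ satisfies

$$\langle G_i,p_i-s\rangle\ge\|p_i-s\|^2.$$

From $\|p_{i+1}-x\|\le(1-1/i)\|p_i-x\|+\kappa\Delta/i$ we obtain $\|p_i-x\|\le\kappa\Delta$, and so $\|G_i\|\le2\kappa\Delta$. Moreover,

$$\|p_{i+1}-s\|^2\le(1-2/i)\|p_i-s\|^2+\|G_i\|^2/i^2.$$

Since $\|G_1\|\le\kappa\Delta$, this gives $\|p_2-s\|\le\kappa\Delta$. Induction then gives $\|p_i-s\|^2\le4\kappa^2\Delta^2/i$ for $i\ge2$. In particular,

$$\|p_I-s\|\le\eta\Delta/8.$$

This proves (a). In case (b), if the round does not return, then $d(x,\bar S)\le3\Delta/8$, so the next round again has $d(x,\bar S)\le\Delta$. As the $j$th round has $\Delta=2^{2-j}$, the bound on the number of rounds follows. If the round returns, (2) gives $\|g-g^*\|\le\eta$. □

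**Algorithm 1.** Given $\kappa$ and $r$, put $\Gamma:=\kappa+1/r$, $\eta:=1/(2\Gamma)$ and $y_1:=0$. For $j=1,2,\dots$, take $z_j:=P_C(y_j)$ as the candidate and run Test$(z_j,\kappa,\eta)$. If it returns $g_j$, make the update

$$y_{j+1}:=y_j-\tfrac r2\,g_j.$$

**Theorem 1** *Let $H$ be any Hilbert space.*

(a) *On a problem in $\mathcal W(\kappa,r)$, Algorithm 1 makes at most $4\Gamma^2$ updates, and its last candidate belongs to $\bar S$. For $0<\varepsilon\le1$, it makes $O(\kappa^2\Gamma^4\ln(4/\varepsilon))$ calls while its candidate is farther than $\varepsilon$ from $\bar S$.*

(b) *There is a single explicit algorithm, with no parameters, that converges finitely on every problem in $\bigcup_{\kappa,r}\mathcal W(\kappa,r)$.*

*Proof* (a) Suppose that $\|y_j-y^*\|\le r\Gamma$, as is true for $j=1$. If the $j$th test returns, Lemmas 3 and 4 give $\langle g_j,y_j-y^*\rangle\ge r-\eta r\Gamma=r/2$. Hence

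$$\|y_{j+1}-y^*\|^2\le\|y_j-y^*\|^2-r^2/4.$$

So there are at most $4\Gamma^2$ updates. The last test never returns, and its candidate is a solution by Lemma 4(b). Each round uses $O(\kappa^2\Gamma^2)$ calls, so the count of calls also follows from Lemma 4(b).

(b) Work in phases $m=1,2,4,\dots$. In phase $m$, run Algorithm 1 from the start with parameters $(m,1/m)$, with one modification. Instead of a single test, interleave the runs of Test$(z_j,m',\eta)$ for all integers $m'\ge m$, and accept the first vector returned. Pass to the next phase after $16m^2+1$ updates.

Let the problem lie in $\mathcal W(\kappa,r)$. By Lemma 4, in every phase the interleaved test returns if and only if $z_j\notin\bar S$. If $m\ge\max\{\kappa,1/r\}$, the problem lies in $\mathcal W(m,1/m)$ and every returned vector satisfies $\|g-g^*\|\le\eta$. By the proof of (a), such a phase is never left. Thus only finitely many candidates occur, and the last one is a solution. □

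*Remark 2* By [1, Theorem 1], the candidates of these algorithms, indexed by the number of calls made, satisfy (1). Theorem 1 covers weak sharp solution sets with nonempty interior, where $0$ is a witness at each interior point. It also covers the single points described by (4), and the dimensions in between. The algorithms do not stop. Theorem 4(b) shows that in infinite dimensions this is unavoidable.

## 5 Complexity of exact solution

### 5.1 Solution sets of arbitrary dimension

In finite dimensions one can stop after a number of calls that is known in advance.

**Theorem 2** *Let $H=\mathbb R^n$. A deterministic explicit algorithm, given $\kappa$ and $r$, outputs a solution of every problem in $\mathcal W(\kappa,r)$ after at most $2(1+4\Gamma)^{2n}$ calls, where $\Gamma=\kappa+1/r$.*

*Proof* Choose an $r/2$-net of $r\Gamma B$ with at most $(1+4\Gamma)^n$ points, and let $Z$ be its projection onto $C$. For all $z,z'\in Z$, obtain $u_{z,z'}\in F((z+z')/2)$. Put

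$$Z':=\{z\in Z:\langle u_{z,z'},z-z'\rangle\le0\text{ for all }z'\in Z\}.$$

Output any $z\in Z'$ such that $\langle u_{z,z},z-z'\rangle\le0$ for all $z'\in Z'$.

By Lemma 3(a), $Z$ contains a point $z^*\in\operatorname{ri}\bar S$. We claim that

$$x\in C,\quad u\in F(x),\quad\langle u,x-z^*\rangle\le0\quad\Longrightarrow\quad x\in\bar S\text{ and }u\in L^\perp. \tag{6}$$

Indeed, the affine function $s\mapsto\langle u,x-s\rangle$ is nonnegative on $\bar S$ and vanishes at a relative interior point. So it vanishes on $\bar S$. This gives $u\in L^\perp$, and Lemma 2(a) gives $x\in\bar S$.

By Lemma 2(a), $z^*\in Z'$. For $z\in Z'$, (6) shows that $(z+z^*)/2\in\bar S$, and so $z-z^*\in L$. Since (6) also gives $u_{z^*,z^*}\in L^\perp$, the point $z^*$ is an admissible output. Finally, every admissible output is a solution, again by (6). □

### 5.2 An upper bound for unique solutions

Let $H=\mathbb R^n$ with $n\ge2$, and fix a problem in $\mathcal U(\kappa)$. By (4) and monotonicity, there is a unit vector $w$ such that, for all $x\in C$ and $u\in F(x)$,

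$$\langle w,x-\bar x\rangle\ge\alpha\|x-\bar x\|\quad\text{and}\quad\langle u,x-\bar x\rangle\ge\alpha\|x-\bar x\|. \tag{7}$$

Here $w=\bar u/\|\bar u\|$, or any unit vector if $C$ is a singleton. Put

$$\tau:=\alpha^3/144,\qquad z(c):=P_C(-c/\tau).$$

Since $\|z(c)\|\le1$, the projection inequality gives

$$\langle c,x-z(c)\rangle\ge-\tau\|x-z(c)\|\quad\text{for all }x\in C. \tag{8}$$

A wrong candidate $a$ may be arbitrarily close to $\bar x$, so we cannot afford to try all scales as in Sect. 4. Instead, we will make the distances $\|z(c)-a\|$ reveal the right scale. The first lemma examines one given scale.

**Lemma 5** *Given $a\in\mathbb R^n$ and $\sigma>0$, one can use $O(n\ln(2\kappa))$ calls either to certify that $\|a-\bar x\|>\sigma/\tau$, or to find $p$ with $\|p-\bar x\|\le\tau^2\sigma$.*

*Proof* For $x\in\mathbb R^n$, let $x':=P_C(x)$ and $u\in F(x')$. Let $\nu:=(x-x')/\|x-x'\|$, with $\nu:=0$ if $x\in C$. The vector $G:=u+2\nu$ costs two calls and has norm at most $3$. Since $\langle\nu,x'-\bar x\rangle\ge0$, (7) gives

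$$\langle G,x-\bar x\rangle\ge\alpha\|x'-\bar x\|+\|x-x'\|\ge\alpha\|x-\bar x\|.$$

Put $R:=\sigma/\tau$. Run the centroid method from $B[a,2R]$ for $\lceil3n\ln(2/\tau^4)\rceil$ cuts. At the centroid $x_i$, compute the corresponding $G_i$ and keep $\{y:\langle G_i,x_i-y\rangle\ge0\}$. If $G_i=0$, then $x_i=\bar x$ and we return it. At the end, consider the convex set

$$\Pi:=\{y\in\mathbb R^n:\langle G_i,x_i-y\rangle\ge\alpha\|x_i-y\|\text{ for all }i\},$$

which contains $\bar x$. If $\Pi\cap B[a,R]=\emptyset$, then $\|a-\bar x\|>R$. Otherwise return any $p\in\Pi\cap B[a,R]$.

Suppose that $\|p-\bar x\|>\tau^3R$. Take $p'\in[p,\bar x]$ with $\|p-p'\|=\tau^3R$. The midpoint $m$ of $p$ and $p'$ satisfies

$$\langle G_i,x_i-m\rangle\ge\tfrac\alpha2\big(\|x_i-p\|+\|x_i-p'\|\big)\ge\tfrac\alpha2\tau^3R\ge3\tau^4R.$$

So $B[m,\tau^4R]\subset B[a,2R]$ survives every cut, contrary to Lemma 1. □

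Fix $a\in C$ and write $d:=\|a-\bar x\|$. If $d>0$, put $v:=(a-\bar x)/d$. To *probe* a vector $c\in2B$ means to compute $\sigma:=\|z(c)-a\|$ and, if $\sigma>0$, to apply Lemma 5. There are three possible outcomes.

- The probe is *near* if $\sigma=0$ or the first alternative of Lemma 5 occurs. Then $\sigma\le\tau d$.
- It is *far* if a point $p$ with $\|p-a\|<\tau\sigma$ is found. Then $d\le2\tau\sigma$. We put $q(c):=(z(c)-a)/\sigma$.
- It is *decisive* if a point $p$ with $\|p-a\|\ge\tau\sigma$ is found. Then $d>0$, and by (2) the vector $g:=(a-p)/\|a-p\|$ satisfies $\|g-v\|\le2\tau$.

**Lemma 6** *Assume that $d>0$. Every near probe $c$ and every far probe $c'$ satisfy*

$$\langle c,v\rangle\le4\tau, \tag{9}$$

$$\langle c',q(c')\rangle\le\tau,\qquad\langle w,q(c')\rangle\ge3\alpha/4, \tag{10}$$

$$\langle c,q(c')\rangle\ge-2\tau. \tag{11}$$

*Proof* Let $z,\sigma$ and $z',\sigma'$ correspond to $c$ and $c'$. By (8) with $x=\bar x$,

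$$\langle c,a-\bar x\rangle=\langle c,a-z\rangle+\langle c,z-\bar x\rangle\le2\sigma+\tau(\sigma+d)\le4\tau d.$$

The first part of (10) is (8) with $x=a$. The second follows from (7), since

$$\langle w,z'-a\rangle\ge\alpha(\sigma'-d)-d\ge(\alpha-4\tau)\sigma'.$$

Finally, $\sigma\le\tau d\le2\tau^2\sigma'$. So (8) with $x=z'$ gives

$$\langle c,z'-a\rangle=\langle c,z'-z\rangle+\langle c,z-a\rangle\ge-\tau(\sigma+\sigma')-2\sigma\ge-2\tau\sigma'.\qquad\square$$

The next proposition is the main step. Projecting a net of mesh $\sqrt\alpha$ from a surrounding sphere is the device used by Dudley [7] and by Bronshtein and Ivanov [5] to approximate convex bodies by polytopes.

**Proposition 2** *Given $a\in C$, one can use $O\big(n^2\,9^n(25\kappa)^{(n-2)/2}\ln(2\kappa)\big)$ probes either to obtain a decisive probe or to certify that $a=\bar x$.*

*Proof* Let $E$ be a $1/4$-net of the unit sphere with $|E|\le9^n$. For $e\in E$, put

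$$D_e:=\{e+y:y\perp e,\ \|y\|\le1\}\subset2B.$$

Let $\Sigma_e$ be a maximal $\sqrt\alpha$-separated subset of the sphere $\{e+y:y\perp e,\ \|y\|=2\}$. Comparing volumes in a shell of thickness $\sqrt\alpha$ in the hyperplane $e+e^\perp$ gives $|\Sigma_e|\le2n(25\kappa)^{(n-2)/2}$.

For each $e\in E$ and $b\in\Sigma_e$, run the centroid method from $D_e$ for $\lceil3(n-1)\ln(1/\tau)\rceil$ cuts. Probe each centroid $c$ and proceed as follows.

- If the probe is decisive, end the whole procedure.
- If it is near, keep $\{y:\langle c-b,y-c\rangle\le0\}$.
- If it is far, keep $\{y:\langle q(c),y-c\rangle\ge0\}$. If $q(c)=\pm e$, abandon this run instead.

The number of probes is as stated. Assume that $d>0$ and that no probe is decisive. We will find a run in which a ball of radius $\tau$ survives all cuts, contrary to Lemma 1.

*Choice of the run.* Take $e\in E$ with $\|e-w\|\le1/4$, and let $\bar c:=w/\langle w,e\rangle$. Since $31/32\le\langle w,e\rangle\le1$, we have $\bar c\in D_e$ and $\|\bar c-e\|\le1/2$. By (7) and (10),

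$$\langle\bar c,v\rangle\ge\alpha,\qquad\langle\bar c,q(c')\rangle\ge3\alpha/4\quad\text{for all far probes }c'. \tag{12}$$

By (10) and (12), $\langle q(c'),\cdot\rangle$ is not constant on $D_e$ for a far probe $c'\in D_e$. So no run with this $e$ is abandoned.

Write the component of $v$ orthogonal to $e$ as $\lambda\omega$, where $0\le\lambda\le1$ and $\omega\perp e$ is a unit vector. Choose $t\ge1$ so that $b^*:=\bar c+t\omega$ satisfies $\|b^*-e\|=2$. Then choose $b\in\Sigma_e$ with $\|b-b^*\|\le\sqrt\alpha$. From now on we consider only the run $(e,b)$.

*A point away from all near probes.* Define the compact convex set

$$K:=\{y\in D_e:\langle q(c'),y\rangle\ge-2\tau\text{ for all far probes }c'\text{ of this run}\}.$$

It contains $\bar c$ and, by (11), all near probes of the run. Let $\hat c:=P_K(b)$. Then

$$0\ge\langle b-\hat c,\bar c-\hat c\rangle=\langle b-b^*,\bar c-\hat c\rangle+t\langle\omega,\bar c-\hat c\rangle+\|\bar c-\hat c\|^2\ge t\langle\omega,\bar c-\hat c\rangle-\frac\alpha4.$$

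Hence $\langle v,\bar c-\hat c\rangle\le\alpha/4$, and so $\langle v,\hat c\rangle\ge3\alpha/4$. By (9), each near probe $c$ has $\|c-\hat c\|\ge\alpha/2$. As $c\in K$, the projection inequality gives

$$\langle c-b,c-\hat c\rangle\ge\|c-\hat c\|^2\ge\alpha^2/4.$$

Since $\|c-b\|\le3$, every point within distance $\alpha^2/12$ of $\hat c$ satisfies all near cuts.

*The surviving ball.* Put $\mu:=\alpha^2/24$, and consider the points

$$y=(1-\mu)\hat c+\mu y',\qquad y'\in e+e^\perp,\quad\|y'-\bar c\|\le\alpha/4.$$

Each $y'$ lies in $D_e$. So the points $y$ form an $(n-1)$-dimensional ball in $D_e$ of radius $\alpha^3/96>\tau$. They satisfy the near cuts because $\|y-\hat c\|\le2\mu=\alpha^2/12$. They satisfy the far cuts because, by (10) and (12),

$$\langle q(c'),y\rangle\ge-2\tau+\mu\alpha/2=\tau\ge\langle q(c'),c'\rangle.$$

This is the required contradiction. Thus the absence of a decisive probe certifies that $d=0$. □

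**Theorem 3** *Let $H=\mathbb R^n$ with $n\ge2$. A deterministic explicit algorithm, given $\kappa$, outputs the exact solution of every problem in $\mathcal U(\kappa)$ after at most $A^n\kappa^{(n-2)/2}\ln^3(2\kappa)$ calls, where $A$ is an absolute constant.*

*Proof* Run the centroid method from $2B$. At the centroid $c$, apply Proposition 2 to $a:=z(c)$. If it certifies $a=\bar x$, output $a$. Otherwise we obtain a unit vector $g$ with $\|g-v\|\le2\tau$, and we keep $\{y:\langle g,y-c\rangle\ge0\}$.

By (8), $\langle c,v\rangle\le\tau$, and so $\langle c,g\rangle\le5\tau$. By (7), every $y\in B[w,\alpha/2]$ satisfies

$$\langle g,y\rangle\ge\alpha/2-2\tau\ge5\tau.$$

This ball therefore survives every cut. By Lemma 1, the algorithm stops after at most $\lceil3n\ln(4\kappa)\rceil$ applications of Proposition 2. Each probe costs $O(n\ln(2\kappa))$ calls, and the bound follows. □

### 5.3 A matching lower bound

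We now hide the solution in a very small spike next to a vertex of the feasible set. Evaluations do not detect the spike, and each projection tests at most one of its possible directions.

**Theorem 4** *Let $\kappa\ge128$. Consider a possibly randomized explicit algorithm that stops almost surely on every problem in $\mathcal U(\kappa)$.*

(a) *Let $H=\mathbb R^n$ with $n\ge3$. Suppose that, on each of these problems, the algorithm makes at most $N$ projections and outputs the solution with probability at least $1/2$. Then $N\ge\frac12(\kappa/128)^{(n-2)/2}$, regardless of the number of evaluations.*

(b) *If $H$ is infinite dimensional, the infimum over $\mathcal U(\kappa)$ of the probability that the algorithm outputs the solution is zero.*

*Both statements remain true if the class is restricted to mappings $F=\partial f$, with $f$ convex and continuous, and evaluations also return $f(x)$.*

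*Proof* Write $H=\mathbb R\times H'$ and $x=(t,\xi)$. Fix a unit vector $e\in H'$, and put $\beta:=12/\kappa<1/2$. Let $\Theta\subset H'$ be a finite set of unit vectors with $\langle e,\theta\rangle\ge1/2$ and mutual distances at least $\sqrt{8\beta}$.

In case (a), take a maximal $\sqrt{8\beta}$-separated subset of the ball of radius $\sqrt3/2$ in $H'\cap e^\perp$, and lift it along $e$ to the unit sphere. A volume comparison gives

$$|\Theta|\ge\Big(\frac{\sqrt3}{2\sqrt{8\beta}}\Big)^{n-2}=(\kappa/128)^{(n-2)/2}. \tag{13}$$

In case (b), the vectors $(e+\sqrt3e_j)/2$, with $\{e_j\}$ orthonormal in $H'\cap e^\perp$, show that $|\Theta|$ can be arbitrarily large.

*The reference problem.* Let

$$\gamma(x):=\|\xi\|+\|x\|^2-t,\qquad C_0:=\{\gamma\le0\},\qquad f_0(x):=\tfrac14\big(2\|x\|+\|x\|^2\big).$$

On $C_0$ we have $\|x\|^2\le t$ and $\|\xi\|\le t$. Hence $C_0\subset B$ and $\|x\|\le\sqrt2\,t$ on $C_0$. The problem $(C_0,\partial f_0)$ satisfies (A), and (4) holds with $\bar x=0$ and $\bar u=(1/2,0)$. So it lies in $\mathcal U(\kappa)$. We let evaluations at $0$ return $(0,-e/4)\in\partial f_0(0)$.

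*The perturbed problems.* Let $0<\delta\le1$ and $\varepsilon:=\delta^2/20$. For $\theta\in\Theta$, put

$$x_\theta:=\varepsilon(1-\beta,\theta),\qquad w_\theta:=\big(1,-(1-\beta/2)\theta\big),\qquad C_\theta:=\operatorname{conv}(C_0\cup\{x_\theta\}).$$

Then $0<\|x_\theta\|\le\sqrt2\,\varepsilon<\delta/10$, and $C_\theta$ is a closed convex subset of $B$. The function $\varphi(\rho):=2\rho+\rho^2-\max\{\delta-\rho,0\}^2$ is convex and increasing on $[0,\infty)$, with slope at most $4$ on $[0,1]$. Define

$$f_\theta(x):=\tfrac14\max\big\{\varphi(\|x\|),\ \langle w_\theta,x\rangle-\varepsilon/4,\ -\langle e,\xi\rangle\big\}.$$

The problem $(C_\theta,\partial f_\theta)$ satisfies (A).

We have $\langle w_\theta,x_\theta\rangle=-\varepsilon\beta/2$. At $x_\theta$, the second term in the maximum is therefore at least $-\varepsilon/2$. The first is at most $4\sqrt2\,\varepsilon-\delta^2<-\varepsilon$, and the third is at most $-\varepsilon/2$. Hence $w_\theta/4\in\partial f_\theta(x_\theta)$. For $x\in C_0$,

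$$\langle w_\theta,x-x_\theta\rangle\ge\tfrac\beta2(t+\varepsilon)\ge\tfrac\beta3\big(\|x\|+\|x_\theta\|\big)\ge4\alpha\|x-x_\theta\|.$$

The resulting inequality extends along segments issuing from $x_\theta$ to all of $C_\theta$. By (4), the perturbed problem lies in $\mathcal U(\kappa)$ and has the solution $x_\theta$.

*Comparison of evaluations.* On the open set $\{\|x\|>\delta\}$ we have $f_\theta=f_0$. Near $0$ we have $f_\theta(x)=-\langle e,\xi\rangle/4$. Thus an evaluation at $x$, including the function value, has the same answer in both problems unless $0<\|x\|\le\delta$.

*Comparison of projections.* Let $z=P_{C_0}(y)$. Then $P_{C_\theta}(y)=z$ if and only if

$$\langle y-z,x_\theta-z\rangle\le0. \tag{14}$$

This is clear if $y=z$. Otherwise, since $\gamma(1/2,0)<0$, we have $\gamma(z)=0$ and $y-z=\lambda g$ with $\lambda>0$ and $g\in\partial\gamma(z)$.

If $\|z\|>\delta$, the strong convexity of $\gamma$ gives

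$$\langle g,x_\theta-z\rangle\le\gamma(x_\theta)-\|x_\theta-z\|^2\le\varepsilon\beta+2\varepsilon^2-(9\delta/10)^2<0,$$

so (14) holds.

If $z=0$, then $g=(-1,\zeta)$ with $\|\zeta\|\le1$. In this case (14) fails exactly when $\langle\zeta,\theta\rangle>1-\beta$, and we then say that $y$ *detects* $\theta$. This property does not depend on $\delta$. It implies $\|\zeta-\theta\|<\sqrt{2\beta}$, so each $y$ detects at most one element of $\Theta$.

*Conclusion.* Run the algorithm on the reference problem. Let $\Omega$ be the event that it stops after at most $N$ projections, and that no evaluation point, result of a projection, or output has norm in $(0,\delta]$.

Suppose that $\Omega$ occurs and that $\theta$ is not detected in this run. With the same random choices, the run on $(C_\theta,\partial f_\theta)$ is then identical, and its output is not $x_\theta$. Averaging over $\Theta$, we find a perturbed problem on which the probability of success is at most

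$$1-\mathbb P(\Omega)+N/|\Theta|. \tag{15}$$

The reference run is almost surely finite. So, as $\delta\downarrow0$, $\mathbb P(\Omega)$ tends to the probability that this run makes at most $N$ projections. In case (a) that probability is one. Hence $N\ge|\Theta|/2$, and (13) applies. In case (b), we make (15) arbitrarily small by choosing first $N$ large, then $\Theta$ large and $\delta$ small. □

Let $N(n,\kappa)$ be the least number of calls within which some explicit algorithm outputs, with probability at least $1/2$, the solution of each problem of $\mathcal U(\kappa)$ in $\mathbb R^n$. Theorems 3 and 4 together give the following estimate.

**Theorem 5** *For $n\ge3$ and $\kappa\ge128$,*

$$\tfrac12\,(\kappa/128)^{(n-2)/2}\le N(n,\kappa)\le A^n\kappa^{(n-2)/2}\ln^3(2\kappa).$$

*The same bounds hold if only deterministic algorithms are allowed.*

*Remark 3* On $\mathcal U(\kappa)$, Algorithm 1 proposes only $O(\kappa^2)$ wrong points, in every dimension. Apply Theorem 4 to an algorithm that is halted after a prescribed number of calls. It shows that, for fixed $\kappa>128$, any uniform bound on the time spent at wrong points must be exponential in $n$. In infinite dimensions no such bound exists.

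*Remark 4* Our bounds count oracle calls in exact arithmetic. The lower bound uses the fact that $C$ is known only through projections, so it does not apply to an explicitly given polytope. We have not determined whether the logarithmic factors in Theorem 5 are needed, nor the optimal exponent in Theorem 2 for solution sets of positive dimension.

## References

1. Al-Homidan, S., Ansari, Q.H., Burachik, R.S.: Weak sharp solutions for generalized variational inequalities. Positivity **21**, 1067–1088 (2017)
2. Al-Homidan, S., Ansari, Q.H., Nguyen, L.V.: Finite convergence analysis and weak sharp solutions for variational inequalities. Optim. Lett. **11**, 1647–1662 (2017). Theorem numbering as in arXiv:1705.03271
3. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
4. Bauschke, H.H., Tung, T.T.: Finite convergence of a generalized perceptron algorithm. arXiv:2604.22265 (2026)
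5. Bronshtein, E.M., Ivanov, L.D.: The approximation of convex sets by polyhedra. Sib. Math. J. **16**, 852–853 (1975)
6. Burke, J.V., Ferris, M.C.: Weak sharp minima in mathematical programming. SIAM J. Control Optim. **31**, 1340–1359 (1993)
7. Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory **10**, 227–236 (1974)
8. Ferris, M.C.: Finite termination of the proximal point algorithm. Math. Program. **50**, 359–366 (1991)
9. Fukushima, M.: A finitely convergent algorithm for convex inequalities. IEEE Trans. Autom. Control **27**, 1126–1127 (1982)
10. Goffin, J.-L.: On convergence rates of subgradient optimization methods. Math. Program. **13**, 329–347 (1977)
11. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
12. Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pac. J. Math. **10**, 1257–1261 (1960)
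13. Jiang, H.: Minimizing convex functions with rational minimizers. J. ACM **70**(1) (2023)
14. Marcotte, P., Zhu, D.L.: Weak sharp solutions of variational inequalities. SIAM J. Optim. **9**, 179–189 (1998)
15. Mertikopoulos, P., Zhou, Z.: Learning in games with continuous action sets and unknown payoff functions. Math. Program. **173**, 465–507 (2019)
16. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
17. Novikoff, A.B.J.: On convergence proofs on perceptrons. In: Proceedings of the Symposium on the Mathematical Theory of Automata, vol. 12, pp. 615–622 (1962)
18. Xiong, J., Li, J.: Weak sharpness for set-valued variational inequalities and applications to finite termination of iterative algorithms. Optimization **65**, 1585–1597 (2016)
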